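\documentclass[runningheads]{llncs}
\usepackage[hidelinks]{hyperref}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{amsmath,amssymb}
\let\doendproof\endproof
\renewcommand\endproof{~\hfill\qed\doendproof}
\newcommand{\N}{\mathbb{N}}
\newcommand{\st}{\mathrm{st}}
\newcommand{\up}{{\uparrow}}
\newcommand{\dn}{{\downarrow}}
\newcommand{\lf}{{\leftarrow}}
\newcommand{\rt}{{\rightarrow}}

\begin{document}
\title{A Dichotomy with an Undecidable Boundary for Multi-Level Public Goods Games with Finite Patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Dichotomy with an Undecidable Boundary}
\institute{}
\maketitle

\begin{abstract}
In a public goods game on a graph, identical agents each choose an effort, and a pattern $T$ gives an agent's unique best response to the total effort of its neighbors. For binary efforts and finite (eventually zero) patterns, deciding whether a non-trivial pure Nash equilibrium exists is known to be easy if the pattern is monotone and NP-complete otherwise. We treat efforts in $\{0,\dots,q\}$. We prove that for every $q$ and every finite pattern, the problem either has the same answer on all graphs or is NP-complete. However, for one fixed and very large $q$, no algorithm can tell from the pattern which of the two holds. For the same $q$, every total NP search problem, factoring included, is equivalent under polynomial time Turing reductions to finding an equilibrium for some finite pattern that has one in every graph.
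\end{abstract}

\section{Introduction}

A firm that invests in research, or a household that invests in security, also helps those who are close to it. How much it is willing to invest depends in turn on how much they do. Public goods games on graphs \cite{BK} describe such situations. The agents are the nodes of an undirected graph, and each agent benefits from the efforts of its neighbors.

We work in the strict and fully homogeneous model of Gilboa and Nisan \cite{GN}, with one change: an agent decides how much to contribute, and not only whether to contribute. Each agent chooses an effort $a\in\{0,\dots,q\}$ and receives $u(a,k)-ca$, where $k$ is the total effort of its neighbors. The function $u$ and the unit cost $c$ are common to all agents, and every $k$ has a unique best response $T[k]$. The sequence $T$ is the \emph{pattern} of the game. It is \emph{finite} if $T[k]=0$ for all large $k$, so that enough effort by the neighbors crowds out one's own, and it is \emph{flat} if $T[0]=0$. The binary model is the case $q=1$.

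\vspace{0.1in}
\noindent
{\bf The equilibrium problem for a pattern $T$:} Given an undirected graph, decide whether its nodes can be assigned efforts $s_v$, not all zero, such that $s_v=T[\sum_{u\in N(v)}s_u]$ for every node $v$.
\vspace{0.1in}

The aim of classifying all patterns by the complexity of this problem goes back to Papadimitriou and Peng \cite{PP}, who achieved it for binary games on directed graphs, without the non-triviality requirement. Earlier hardness results for undirected graphs used heterogeneous agents or ties \cite{YW,Yu}. Gilboa and Nisan \cite{GN} found the first hard patterns for undirected graphs, and gave an algorithm for $[1,1,0,0,\dots]$. Klimm and Stahlberg \cite{KS} showed that every decreasing binary pattern has an equilibrium, which best responses reach in polynomial time, and that the search becomes PLS-complete when edge weights and individual thresholds are part of the input. They also proved hardness for further patterns. Gilboa \cite{Gil} completed the picture for finite binary patterns: every non-monotone one is NP-complete under Turing reductions. Thus three things hold for finite binary patterns. There is a dichotomy, its boundary can be read off the pattern, and on the easy side an equilibrium is also easy to find.

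We determine what becomes of each of these statements when there are more effort levels. The first one survives in full.

\vspace{0.1in}
\noindent
{\bf Theorem:} For every $q$ and every finite pattern with efforts in $\{0,\dots,q\}$, the equilibrium problem either has the same answer on all graphs or is NP-complete under many-one reductions.
\vspace{0.1in}

The proof is short, and its only case distinction is whether $T$ is flat. It reduces a hardness proof to exhibiting one graph. For the main theorem of \cite{GN}, that graph is a single edge.

One would next like a criterion that plays the role of monotonicity, even if it has to be found separately for each $q$. Our main result is that no such criterion exists.

\vspace{0.1in}
\noindent
{\bf Theorem:} There is a fixed $q$ for which it is undecidable whether a given finite non-flat pattern has an equilibrium in every graph. This holds even for patterns that consist of one fixed prefix followed by a decreasing tail.
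\vspace{0.1in}

The third statement fails as well. Recall that TFNP is the class of NP search problems in which every instance has a solution \cite{MP}.

\vspace{0.1in}
\noindent
{\bf Theorem:} For the same $q$, every problem in TFNP is equivalent, under polynomial time Turing reductions, to finding an equilibrium for some finite pattern that has one in every graph.
\vspace{0.1in}

For example, there is a single utility function such that identical agents on any unweighted graph have a pure equilibrium, and finding one is polynomially equivalent to factoring integers. The $q$ in the last two theorems is enormous, and we have not tried to reduce it.

These two theorems come from one construction. Its starting point is a technique from distributed computing: machines are run on grids \cite{NS}, and a node may opt out by pointing to an error in the grid, as in the work of Balliu, Brandt, Olivetti and Suomela \cite{BBOS}. That technique assumes bounded degrees and uses a set of labels that grows with the machine. We have neither. Our efforts are fixed in advance, and the machine is recorded only in the positions at which the tail of the pattern steps down. Moreover, we must produce an equilibrium in every graph, although nodes of high degree may be crowded out and then cannot be seen by their neighbors. Most of the work goes into these two points. We leave two questions open.

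\vspace{0.1in}
\noindent
{\bf Open Problem 1:} Find the smallest $q$ for which the boundary is undecidable. In particular, is there a criterion for $q=2$?
\vspace{0.1in}

\noindent
{\bf Open Problem 2:} Is the boundary decidable for utilities $u(a,k)$ that depend only on the total $a+k$?
\vspace{0.1in}

\begin{table}[h!]
\centering
\begin{tabular}{|l|l|l|}
\hline
\textbf{Patterns} & \textbf{Result} & \textbf{Reference}\\
\hline
$q=1$, finite, monotone & polynomial time & \cite{BK,GN,KS}\\
$q=1$, finite, non-monotone & NP-complete & \cite{Gil,GN,KS}\\
\hline
any $q$, finite & trivial or NP-complete & Theorem \ref{thm:dich}\\
any $q$, finite, flat & boundary is decidable & Proposition \ref{prop:flat}\\
\hline
a fixed large $q$, finite, non-flat & boundary is undecidable & Theorem \ref{thm:undec}\\
a fixed large $q$, finite, non-flat & search captures TFNP & Theorem \ref{thm:tfnp}\\
a fixed large $q$, eventually constant & no dichotomy, unless P $=$ NP & Proposition \ref{prop:inf}\\
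\hline
\end{tabular}
\caption{Known and new results.}
\label{tab}
\end{table}

Section \ref{sec:model} fixes notation, and Section \ref{sec:dich} proves the dichotomy. Section \ref{sec:stair} constructs the patterns behind the other two theorems and shows that their equilibria encode computations. Section \ref{sec:alg} gives an algorithm for these patterns on arbitrary graphs, and Section \ref{sec:cons} draws the consequences. Two routine proofs are left to the appendix. Table \ref{tab} lists the results.

\section{Model and Notation}
\label{sec:model}

Graphs are finite, simple, undirected and non-empty. We write $N(v)$ for the set of neighbors of $v$, and $\N=\{0,1,2,\dots\}$.

\begin{definition}
A \emph{pattern} is a map $T:\N\to\{0,\dots,q\}$. It is \emph{finite} if there is $r\ge1$ such that $T[k]=0$ for all $k\ge r$. It is \emph{flat} if $T[0]=0$, and \emph{decreasing} if $T[k+1]\le T[k]$ for all $k$.
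\end{definition}

Every pattern comes from a utility that increases in both arguments and is strictly concave in the agent's own effort. Indeed, take $c=2q$ and
\[u(a,k)=2qa+(q^2+1)k-(a-T[k])^2 .\]
We therefore speak only of patterns. When a finite pattern is the input of an algorithm, it is given by listing its entries up to the last non-zero one.

\begin{definition}
A \emph{profile} on a graph with node set $V$ is a map $s:V\to\{0,\dots,q\}$. For $W\subseteq V$ let $s(W)=\sum_{u\in W}s_u$. The \emph{load} of $v$ is $s(N(v))$. A node $v$ is \emph{active} if $s_v>0$. The profile is a \emph{pure Nash equilibrium} (PNE) for $T$ if $s_v=T[s(N(v))]$ for all $v$. A PNE with an active node is \emph{non-trivial} (an NTPNE).
\end{definition}

\begin{definition}
For a fixed pattern $T$, the problem NTPNE($T$) asks whether a given graph has an NTPNE for $T$. We call the problem \emph{trivial} if all graphs have the same answer.
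\end{definition}

If $T$ is not flat, every PNE is non-trivial. Also, two nodes with the same neighborhood have the same effort in every PNE, a fact already exploited in \cite{GN}.

\section{A Dichotomy for Finite Patterns}
\label{sec:dich}

\begin{theorem}
\label{thm:dich}
Let $T$ be a finite pattern.
\begin{enumerate}
\item If $T$ is not flat, then either every graph has an NTPNE or NTPNE($T$) is NP-complete.
\item If $T$ is flat, then either no graph has an NTPNE or NTPNE($T$) is NP-complete.
\end{enumerate}
In both cases completeness is under many-one reductions.
\end{theorem}

Two examples show that monotonicity is no longer the dividing line when $q=2$. The pattern $[2,0,2,0,0,\dots]$ has an equilibrium in every graph, obtained by doubling an equilibrium for $[1,1,0,0,\dots]$. The pattern $[0,2,0,0,\dots]$ never has a non-trivial one, since all loads in a PNE are even.

Membership in NP is clear. Both reductions are from 3SAT, and we fix $r\ge 1$ such that $T[k]=0$ for all $k\ge r$. In a PNE, a node with $r$ active neighbors is thus inactive.

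\subsection{Non-Flat Patterns}

We use a smallest negative instance as a gadget. This idea is familiar from satisfiability with few occurrences of each variable \cite{KST}.

\begin{proof}[of Theorem \ref{thm:dich}, part 1]
Let $F$ be a graph with no PNE and with as few nodes as possible. It has at least two nodes. Fix a node $v$ of $F$, so that $F-v$ has a PNE.

Given a formula, create for each literal $\lambda$ an independent set $B_\lambda$ of $r$ nodes, called a \emph{bundle}. For each variable $x$, join every node of $B_x$ to every node of $B_{\bar x}$. For each clause add a copy of $F$, and join its node $v$ to all nodes in the bundles of the clause's literals.

Suppose the formula has a satisfying assignment. Give effort $T[0]$ to the bundles of true literals, and effort $0$ to the other bundles and to all copies of $v$. Play a PNE on each copy of $F-v$. Nodes of true bundles have load $0$. Nodes of false bundles and copies of $v$ have load at least $r$. All other nodes have the same load as in $F-v$. This is a PNE.

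Conversely, consider a PNE. The nodes of a bundle have equal efforts, and $B_x$ and $B_{\bar x}$ cannot both be active. If all bundles of some clause were inactive, the profile would restrict to a PNE on that clause's copy of $F$. So the literals with active bundles are consistent and meet every clause.
\end{proof}

\subsection{Flat Patterns}

A \emph{Checker Gadget} on a set $W$ of nodes consists of $r$ new nodes, each with neighborhood exactly $W$.

\begin{lemma}
\label{lem:checker}
Let $T$ be flat. In every PNE $s$, the nodes of a Checker Gadget on $W$ are inactive, and $T[s(W)]=0$.
\end{lemma}
\begin{proof}
All $r$ nodes play $T[s(W)]$. If this is positive, then every node of $W$ has load at least $r$. Hence $s(W)=0$, contradicting $T[0]=0$.
\end{proof}

\begin{proof}[of Theorem \ref{thm:dich}, part 2]
Let $F$ be a graph with an NTPNE $s^*$. After deleting inactive nodes and taking disjoint copies, we may assume that all nodes of $F$ are active and that there are at least $2r$ of them.

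Given a formula, create a copy $B_\lambda$ of $F$ for each literal $\lambda$, and one more copy $B_*$. We again call these bundles. For each variable $x$, join every node of $B_x$ to every node of $B_{\bar x}$. Write $N_0(v)$ for the set of neighbors of $v$ in its own bundle. Add Checker Gadgets on the following sets:
\begin{enumerate}
\item[(a)] for each variable $x$, every subset of $B_x\cup B_{\bar x}$ that has at least $r$ nodes in each of the two bundles;
\item[(b)] for each literal $\lambda$ and each $v\in B_\lambda$, the set $N_0(v)\cup B_*$;
\item[(c)] for each clause and each $v\in B_*$, the union of $N_0(v)$ with the bundles of the clause's literals.
\end{enumerate}
Since $F$ is fixed, the graph has polynomial size.

Given a satisfying assignment, play $s^*$ on $B_*$ and on the bundles of true literals, and play $0$ elsewhere. Active nodes have the same load as in $F$, and all other nodes have load at least $r$. This is an NTPNE.

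Conversely, let $s$ be an NTPNE, and call a bundle \emph{live} if it has an active node. By Lemma \ref{lem:checker} all active nodes lie in bundles. Suppose that $B_x$ and $B_{\bar x}$ are both live. Each then has fewer than $r$ active nodes, and so at least $r$ inactive ones. Take an active $v\in B_x$, and let $W$ consist of the active neighbors of $v$ and the inactive nodes of both bundles. This is a set of kind (a), yet $T[s(W)]=s_v>0$, which contradicts Lemma \ref{lem:checker}.

Hence opposite bundles are never both live, and every active node $v$ satisfies $T[s(N_0(v))]=s_v>0$. Some bundle is live, so the gadgets of kind (b) force $B_*$ to be live. The gadgets of kind (c) then force a live literal in every clause. The formula is therefore satisfiable.
\end{proof}

For a flat binary pattern with $T[k]=1$, a clique on $k+1$ nodes can serve as $F$. This recovers the results of \cite{GN} on finite flat patterns. For general flat patterns, the existence of $F$ is a question about linear inequalities.

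\begin{proposition}
\label{prop:flat}
Given a finite flat pattern, with any number of effort levels, one can decide whether some graph has an NTPNE.
\end{proposition}
See Appendix \ref{app:flat} for the proof.

\section{The Staircase Patterns}
\label{sec:stair}

We now construct the non-flat patterns that make the boundary undecidable. Fix a standard enumeration $U_1,U_2,\dots$ of one-tape Turing machines over a fixed alphabet, in which arbitrarily large indices of a given machine can be computed by padding. Running $U_e$ for $t$ steps on an input of length $O(t)$ takes time polynomial in $e+t$ and space $O(e+t)$.

\begin{definition}
For $e\ge1$ and a binary string $x$, let $\tau_e(x)=(|x|+2)^e$. A binary string $y$ is an \emph{$e$-witness} for $x$ if $|y|\le\tau_e(x)$ and $U_e$ accepts $(x,y)$ within $\tau_e(x)$ steps.
\end{definition}

The solutions of any NP search problem are exactly the $e$-witnesses for some $e$. Such an $e$ can be computed from a verifier and its polynomial bounds.

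\begin{theorem}
\label{thm:main}
There are an integer $q$, a finite sequence $\pi$ over $\{1,\dots,q\}$, and efforts $q\ge H_3>H_2>H_1>0$, such that from every $e\ge1$ one can compute a non-flat pattern
\begin{equation}
\label{eq:stair}
T_e=[\,\pi,\ H_3,\dots,H_3,\ H_2,\dots,H_2,\ H_1,\dots,H_1,\ 0,0,\dots]
\end{equation}
for which the following tasks take polynomial time (with $e$ fixed).
\begin{enumerate}
\item Given a string $x$, construct a graph; then, given any PNE of that graph for $T_e$, output an $e$-witness for $x$.
\item Given any graph $G$, construct a list of strings; then, given an $e$-witness for each of them, output a PNE of $G$ for $T_e$.
\end{enumerate}
\end{theorem}

We call patterns of the form (\ref{eq:stair}) \emph{staircase patterns}. This section defines them and proves part 1. Part 2 is proved in Section \ref{sec:alg}.

Here is the idea. The prefix $\pi$ makes rectangular grids in the graph run a universal verifier, and it excuses anything that is not such a grid. A grid with $40^f$ ports is required to exhibit an $f$-witness. Since the graph chooses $f$, we must also release every grid with $f\ne e$. For this purpose the ports lead to a node of high degree, whose behavior is governed by the tail of the pattern. The grid may perturb the efforts of its ports, and it is released if the reaction differs from the one that $T_f$ would give.

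Throughout, we put
\[D=34,\qquad m(e)=40^e .\]

\subsection{Good Words}

A \emph{letter} is a tuple $(\xi,p,\eta,j,\beta)$ with $\xi,\eta\in\{0,1,\square\}$, $p,\beta\in\{0,1\}$ and $j\in\{-1,0,1\}$. Its \emph{fixed part} is $(\xi,p)$. We call $j$ its \emph{signal} and $\beta$ its \emph{report}.

Let $w$ be a word of $n$ letters. Its \emph{instance} $x$ is the string of its $\xi$ entries with the blanks $\square$ deleted. The string $y$ is obtained from the $\eta$ entries in the same way. A position is \emph{marked} if $p=1$, and $j(w)$ is the sum of the signals at marked positions. The word has \emph{index} $f\ge1$ if exactly $m(f)$ positions are marked and $n\ge\tau_f(x)$. The instance and the index depend only on the fixed parts.

\begin{definition}
A word $w$ is \emph{good} if at least one of the following holds.
\begin{enumerate}
\item[(G1)] It has no index.
\item[(G2)] It has index $f$, and the report at some marked position differs from the truth value of ``$|j(w)|\le f$''.
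\item[(G3)] It has index $f$, and $y$ is an $f$-witness for $x$.
\end{enumerate}
\end{definition}

A cellular automaton with state set $Q$ and rule $\delta$ updates a row of states by replacing each state with $\delta$ of its left neighbor, itself and its right neighbor. A missing neighbor is read as a special symbol $\#$.

\begin{lemma}
\label{lem:ca}
There is a cellular automaton $(Q,\delta)$, whose states include the letters and some other states called rejecting, with the following property. Started on a word $w$ of length $n$, it never shows a rejecting state if $w$ is good, and otherwise it first shows one at time exactly $t(n)$. The function $t$ is polynomially bounded and computable in time polynomial in $n$.
\end{lemma}
This is a standard simulation, given in Appendix \ref{app:ca}. The automaton does not depend on $e$.

\subsection{Boards}

The following notions refer only to the structure of a graph.

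\begin{definition}
A \emph{leaf} is a node of degree $1$, a \emph{link} is a node of degree $2$, and a \emph{hub} is a node of degree more than $D$. A \emph{cell} is a node of degree between $3$ and $D$ that is adjacent to a leaf and to no hub. A \emph{port} is a link whose neighbors are a cell and a hub.
\end{definition}

Fix a map from $\{1,\dots,D\}$ to $\mathbb{Z}_3^2\times\{0,1,\square\}$ that is a bijection on $\{3,\dots,29\}$. The \emph{type} of a cell is the image of its number of adjacent leaves. It consists of a \emph{position} in $\mathbb{Z}_3^2$ and a symbol $\xi$. The \emph{fixed part} of the cell is $(\xi,p)$, where $p=1$ iff the cell is adjacent to a link.

The \emph{directions} $\rt,\lf,\up,\dn$ are the vectors $(1,0),(-1,0),(0,1),(0,-1)$. Let $c$ be a cell and $d$ a direction. If exactly one cell adjacent to $c$ has the position of $c$ plus $d$, we denote that cell by $d(c)$. Otherwise $d(c)$ is undefined.

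A cell $c$ is \emph{regular} if two conditions hold. First, each of its neighbors is a leaf, a link, or one of the cells $d(c)$. Second, it has at most one link, and none if $\dn(c)$ is defined. Comparing positions gives
\begin{equation}
\label{eq:inv}
c'=d(c)\text{ and }c'\text{ is regular}\quad\Longrightarrow\quad(-d)(c')=c .
\end{equation}

\begin{definition}
A cell $c$ is \emph{flawed} if it is not regular, or if there are perpendicular directions $d,d'$ such that $d(c)$ is defined and one of the following holds:
\begin{enumerate}
\item[(F1)] exactly one of $d'(c)$ and $d'(d(c))$ is defined;
\item[(F2)] $d'(d(c))$ and $d(d'(c))$ are both defined and are distinct.
\end{enumerate}
A \emph{board} of width $n$ and height $h$ is an array of distinct unflawed cells $c_{i,k}$, where $1\le i\le n$ and $0\le k<h$, such that $d(c_{i,k})=c_{(i,k)+d}$ if $(i,k)+d$ is in range, and $d(c_{i,k})$ is undefined otherwise. It is \emph{tall} if $h>t(n)$.
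\end{definition}

By regularity, a board is a connected component of the subgraph induced by the cells, and only its bottom row $k=0$ has links. So the boards of a graph are disjoint and can be listed in polynomial time. A word \emph{fits} a board if its fixed parts are those of the bottom row. All words that fit a board have the same instance and the same index, if any. We attribute these to the board.

\subsection{Labelings}

A \emph{label} consists of a type, a color in $\{1,\dots,D^5\}$, a state in $Q$, and, for each direction, a \emph{flag} and an \emph{entry}. A flag is raised or not. An entry is a color or $\bot$. A label is \emph{excused} if its $\lf$ flag or its $\rt$ flag is raised.

Suppose that every cell of a graph has a label. Write $\st(c)$ for the state of $c$, and let the state of an undefined cell be $\#$. A cell is \emph{visibly flawed} if it satisfies the definition of a flawed cell with ``are distinct'' in (F2) replaced by ``have different colors''. A visibly flawed cell is flawed.

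\begin{definition}
A labeling is \emph{valid} if the following hold at every cell $c$.
\begin{enumerate}
\item[(L1)] The type in the label is the type of $c$. The entry for $d$ is the color of $d(c)$, or $\bot$ if $d(c)$ is undefined.
\item[(L2)] If a vertical flag $d$ is raised, then $c$ is visibly flawed, or $d(c)$ is defined and has flag $d$ raised. If a horizontal flag $d$ is raised, then $c$ has a raised vertical flag, or $d(c)$ is defined and has flag $d$ raised.
\item[(L3)] Suppose $c$ is not excused. Then $\st(c)$ is not rejecting. If $\dn(c)$ is undefined, $\st(c)$ is a letter with the fixed part of $c$. If $\up(c)$ is defined, then $\st(\up(c))=\delta\big(\st(\lf(c)),\st(c),\st(\rt(c))\big)$.
\end{enumerate}
\end{definition}

The flags are error pointers in the style of \cite{BBOS}. The colors let a cell certify that two nodes are distinct without knowing their identities.

Validity can be checked locally. Suppose a cell is told its own label, the multiset of labels of adjacent cells, and its numbers of leaves, links and remaining neighbors. Taking the types and entries in these labels at face value, it can evaluate (L1)--(L3). We call this the \emph{local test}. In a valid labeling every cell passes it. Conversely, suppose every cell passes. The declared types are then true, since each was compared with a number of leaves. Hence all cells compute the maps $d(\cdot)$ correctly, the entries are true, and (L2) and (L3) were evaluated correctly. So the labeling is valid.

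\begin{lemma}
\label{lem:sound}
In a valid labeling no cell of a board is excused. The states in the bottom row of a tall board form a good word that fits it.
\end{lemma}
\begin{proof}
A board has no visibly flawed cell. A raised vertical flag would therefore propagate to its boundary, where (L2) fails. With no vertical flags raised, the same argument applies to horizontal flags. By (L3), the bottom row is a word that fits the board, row $k$ is the configuration of the automaton at time $k$, and no state is rejecting. A tall board contains row $t(n)$, so the word is good.
\end{proof}

\begin{lemma}
\label{lem:complete}
Suppose each board of a graph is given a word that fits it, and that the words of tall boards are good. Then one can compute in polynomial time a valid labeling in which the bottom rows carry these words, and the excused cells are exactly the cells outside boards.
\end{lemma}
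\begin{proof}
Color the cells greedily so that distinct cells joined by a path of at most four edges through cells have different colors. There are enough colors, since $D+D^2+D^3+D^4<D^5$. Every flawed cell is now visibly flawed. Fill in the true types and entries.

The \emph{$d$-walk} from $c$ is the sequence $c,d(c),d(d(c)),\dots$, continued as long as it is defined. For vertical $d$, raise flag $d$ at $c$ if this walk is infinite or contains a flawed cell. For horizontal $d$, raise it if the walk is infinite or contains a cell with a raised vertical flag. Then (L1) and (L2) hold, and no cell of a board is excused.

We claim that an unexcused cell $c$ lies in a board. Both horizontal walks from $c$ are finite. All vertical walks from their cells are finite and contain no flawed cell. By (\ref{eq:inv}), the two horizontal walks form a row $c_1,\dots,c_n$ with $\rt(c_i)=c_{i+1}$, in which $\lf(c_1)$ and $\rt(c_n)$ are undefined. Let $\varphi(i,k)$ be the cell $k$ steps above $c_i$, or $-k$ steps below it for negative $k$, when this is defined. None of these cells is flawed.

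We show by induction on $|k|$ that row $k$ of $\varphi$ is defined entirely or not at all, and that in the first case $\rt(\varphi(i,k))=\varphi(i+1,k)$ for $i<n$, while $\lf(\varphi(1,k))$ and $\rt(\varphi(n,k))$ are undefined. Assume this for a defined row $k\ge0$, and let $a=\varphi(i,k)$ with $i<n$. Since (F1) fails at $a$, the cell $\up(a)$ is defined iff $\up(\rt(a))$ is. If they are defined, then so is $\rt(\up(a))$, again because (F1) fails. It equals $\up(\rt(a))$ because (F2) fails. At the two ends of the row, the failure of (F1) shows that the missing horizontal neighbor is still missing one row higher. The downward step is the same.

Thus $\varphi$ is defined on a rectangle, and by (\ref{eq:inv}) it respects all four directions. It is injective, since $i$ and $k$ are determined by the lengths of the $\lf$-walk and the $\dn$-walk from $\varphi(i,k)$. Its image is a board containing $c$, as claimed.

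Finally, fill each board with the run of the automaton on its word, and give arbitrary states to the other cells. No rejecting state appears in a board, because either the word is good or the board ends below row $t(n)$. Hence (L3) holds.
\end{proof}

\subsection{Definition of the Patterns}

List the following \emph{symbols} in order: $H_1,H_2,H_3,J,P,X$, and then $C_\ell$ and $E_\ell$ for every label $\ell$. Hubs will play $H_i$ and links will play $P$. A cell with label $\ell$ will play $C_\ell$, and its leaves will echo the label by playing $E_\ell$. The symbol $J$ is for idle nodes, and $X$ is a port's objection to a false report.

Let $\kappa$ be the number of symbols and let $A=100^{\kappa+1}$. Identify the $i$-th symbol with the effort $A+100^i$, and set
\[q=A+100^\kappa=1.01A .\]
We also use the efforts $P-1$ and $P+1$, and regard them as carrying the symbol $P$. All these efforts are called \emph{legal}. They lie between $A$ and $q$.

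\begin{lemma}
\label{lem:decode}
A sum of legal efforts is less than $(D+1)A$ iff it has at most $D$ terms. In that case its value determines the multiset of the symbols of its terms.
\end{lemma}
\begin{proof}
The first claim follows from $Dq<(D+1)A$. For the second, the deviations $\pm1$ add up to at most $34$ in absolute value, so rounding to the nearest multiple of $100$ removes them. The multiplicities are then digits in base $100$.
\end{proof}

The prefix $\pi$ consists of the entries for the loads $\sigma<(D+1)A$. If $\sigma$ is not a sum of legal efforts, the entry is $J$. Otherwise $\sigma$ determines a multiset of symbols, and the entry is given by the following rules.
\begin{enumerate}
\item[(R0)] \emph{No symbols.} Play $P$.
\item[(R1)] \emph{One symbol.} Play $P$ if it is some $H_i$, and $E_\ell$ if it is $C_\ell$. Otherwise play $E_{\ell_0}$, where $\ell_0$ is a fixed label.
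\item[(R2)] \emph{Two symbols.} Suppose they are $H_i$ and $C_\ell$, where $\ell$ is not excused and its state is a letter with signal $j$ and report $\beta$. Play $P+j$ if $\beta$ is the truth value of ``$i=2$'', and play $X$ if it is not. For every other pair of symbols play $P$.
\item[(R3)] \emph{Three or more symbols.} Play $J$ if some $H_i$ occurs or no $E$ symbol occurs. Otherwise let $E_\ell$ be the first $E$ symbol in our list that occurs. Run the local test with own label $\ell$, reading the $C$ symbols as labeled cells, the $E$ symbols as leaves, the $P$ symbols as links, and the rest as remaining neighbors. Play $C_\ell$ if the test passes and $X$ does not occur. Otherwise play $C_{\ell'}$, where $\ell'$ is the first label different from $\ell$.
\end{enumerate}

Nothing so far depends on $e$. For the tail, put $M=m(e)P$ and $Z=m(e)q$, and define
\[
T_e[\sigma]=
\begin{cases}
H_3 & \text{if } (D+1)A\le\sigma<M-e,\\
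H_2 & \text{if } M-e\le\sigma\le M+e,\\
H_1 & \text{if } M+e<\sigma\le Z,\\
0 & \text{if } \sigma>Z.
\end{cases}
\]
These ranges are non-empty, because $A<P<q$, $m(e)>e$ and $m(e)>D+1$. We call $[M-e,M+e]$ the \emph{window}.

\subsection{Reading a Witness from an Equilibrium}

\begin{definition}
A \emph{standard graph} for $(e,x)$ consists of a tall board with index $e$ and instance $x$, the leaves and the $m(e)$ links of its cells, and one hub whose neighbors are exactly these links.
\end{definition}

\begin{lemma}
\label{lem:standard}
From any PNE for $T_e$ of a standard graph for $(e,x)$, one can read off an $e$-witness for $x$.
\end{lemma}
\begin{proof}
All degrees are at most $m(e)$, so all loads are at most $Z$. Hence every node plays a legal effort. By Lemma \ref{lem:decode} the hub plays some $H_i$, and every other node follows the rule that corresponds to its degree. So leaves play $E$ symbols, ports play the symbol $P$ or $X$, and cells play $C$ symbols.

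If a cell plays $C_\ell$, then all its leaves play $E_\ell$ by (R1). By (R3), the cell passes the local test and none of its neighbors plays $X$. The efforts of the cells therefore form a valid labeling. By Lemma \ref{lem:sound}, no cell is excused, and the bottom row is a good word $w$ with index $e$ and instance $x$.

No port plays $X$. By (R2), each port plays $P$ plus the signal of its cell, and each report at a marked position states correctly whether the hub plays $H_2$. The load of the hub is $M+j(w)$, so it plays $H_2$ iff $|j(w)|\le e$. Thus (G1) and (G2) fail, and (G3) provides the witness.
\end{proof}

\begin{proof}[of Theorem \ref{thm:main}, part 1]
Let $n=\max\{m(e),\tau_e(x)\}$, and take a grid of width $n$ and height $t(n)+1$. Attach between $3$ and $29$ leaves to each grid node, so that its position equals its coordinates modulo $3$ and the bottom row spells $x$ followed by blanks. Join each of the first $m(e)$ nodes of the bottom row to one common new node, by a path of two edges. Grid nodes have degree between $3$ and $D$, and the common node has degree $m(e)>D$. This is a standard graph for $(e,x)$, and Lemma \ref{lem:standard} applies.
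\end{proof}

\section{Algorithm for the Staircase Patterns}
\label{sec:alg}

We now prove part 2 of Theorem \ref{thm:main}. Fix $e$ and an arbitrary graph $G$ with node set $V$. We may assume $|V|\ge2$. For a profile $s$, let $G[s]$ be the subgraph induced by the active nodes. Algorithm \ref{alg} outlines the method, and the subsections below carry out its steps.

\begin{algorithm}
\caption{Equilibrium for the staircase pattern $T_e$}
\label{alg}
\begin{algorithmic}[1]
\State Find an equilibrium $\tilde s$ for a decreasing approximation of $T_e$, in which the inactive nodes have load to spare (Lemma \ref{lem:margin}).
\State In $G[\tilde s]$, choose signals that release the boards of index other than $e$ and do not change the response of any hub (Lemma \ref{lem:signals}).
\State Obtain an $e$-witness for the instance of each board that has not been released.
\State Label the cells (Lemma \ref{lem:complete}), and adjust the efforts of the active nodes that are not hubs.
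\end{algorithmic}
\end{algorithm}

\subsection{Choosing the Active Nodes}

Define
\[
\tilde T[\sigma]=
\begin{cases}
P & \text{if } \sigma\le 2q,\\
J & \text{if } 2q<\sigma<(D+1)A,\\
T_e[\sigma] & \text{otherwise.}
\end{cases}
\]
This pattern is decreasing, since $P>J>H_3>H_2>H_1>0$. Note that $2q<3A$. So in a PNE $s$ for $\tilde T$, a node of $G[s]$ plays $P$ if its degree in $G[s]$ is at most $2$, plays $J$ if that degree is between $3$ and $D$, and plays some $H_i$ if it is a hub.

An arbitrary PNE for $\tilde T$ will not do. We shall lower the efforts of some ports by $1$, and this could activate an inactive node that is adjacent to many of them. We therefore ask for a margin.

\begin{lemma}
\label{lem:margin}
One can find in polynomial time a PNE $\tilde s$ of $G$ for $\tilde T$ in which every inactive node $v$ has load greater than $Z+k_v$. Here $k_v$ is the number of ports of $G[\tilde s]$ that are adjacent to $v$ in $G$.
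\end{lemma}

The potential below is of the kind used for strategic substitutes in \cite{DHZ,KS}. To obtain the margin we add a move that changes several nodes at once, in the spirit of the exchange step in the algorithm of \cite{GN}.

\begin{proof}
For $1\le i\le P$, let $\theta(i)$ be the largest $\sigma\le q|V|$ with $\tilde T[\sigma]\ge i$. For $s\in\{0,\dots,P\}^V$ put
\[
\Phi(s)=\sum_{\{u,v\}\text{ edge}}s_us_v-\sum_{v\in V}\sum_{i=1}^{s_v}\Big(\theta(i)+\frac12\Big).
\]
If $v$ has load $\sigma_v$, raising $s_v$ from $i-1$ to $i$ changes $\Phi$ by $\sigma_v-\theta(i)-\frac12$. Since $\tilde T$ is decreasing, this is at most $-\frac12$ when $i\le\tilde T[\sigma_v]$, and at least $\frac12$ otherwise. So moving a node from any other effort to its best response lowers $\Phi$ by at least $\frac12$.

Now suppose that $s$ is a PNE for $\tilde T$, and that an inactive node $v$ is adjacent to $k$ ports of $G[s]$ and has load $\sigma_v\le Z+k$. Lower these $k$ ports from $P$ to $J$, and then raise $v$ from $0$ to $H_1$. We show that this also lowers $\Phi$. Let $g=P-J$, so $g\ge2$.

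For $J<i\le P$ we have $\theta(i)=2q$. The ports are pairwise non-adjacent, and each has load at least $2A$. Lowering them therefore changes $\Phi$ by at most
\[kg\Big(2q+\frac12-2A\Big)\le \frac{kgH_1}{2}.\]
Since $v$ is inactive, $Z<\sigma_v\le q|V|$, and so $\theta(i)=Z$ for $i\le H_1$. The load of $v$ has dropped by $kg$. Raising $v$ thus changes $\Phi$ by
\[H_1\Big(\sigma_v-kg-Z-\frac12\Big)\le H_1\Big(k-kg-\frac12\Big).\]
The total change is at most $H_1(k-kg/2-1/2)\le-H_1/2$.

Start from the zero profile, and apply moves of the two kinds as long as possible. As $|\Phi|=O(q^2|V|^2)$, the process stops after polynomially many moves, and the final profile is as required.
\end{proof}

From now on $G'=G[\tilde s]$. Degrees, leaves, links, hubs, cells, ports and boards all refer to $G'$.

\subsection{Choosing the Signals}

\begin{definition}
A board is \emph{suspect} if it is tall, it has an index, and each of its links is a port whose hub plays $H_2$ in $\tilde s$.
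\end{definition}

Boards that are not suspect will be easy to satisfy. A suspect board of index $f$ has exactly $m(f)$ ports. It can use (G2) if its signals add up to more than $f$ in absolute value while its hubs stay in the window. The difficulty is that a board may use many hubs, and a hub may serve many boards and have other neighbors as well. We let boards that share a hub send opposite signals, which cancel, and we give the room in the window to one board per hub.

\begin{lemma}
\label{lem:signals}
One can assign, in polynomial time, signals in $\{-1,0,1\}$ to the ports of the suspect boards so that the following hold.
\begin{enumerate}
\item For every hub that plays $H_2$ in $\tilde s$, its load in $\tilde s$ plus the signals of the adjacent ports lies in the window.
\item Suppose the signals of a suspect board of index $f$ add up to at most $f$ in absolute value. Then $f=e$, and the connected component of $G'$ containing the board is a standard graph.
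\end{enumerate}
\end{lemma}
\begin{proof}
In this proof we consider only suspect boards, their ports, and the hubs of these ports. At each hub $z$, repeatedly pair two unpaired ports that belong to different boards. Let $k_z$ be the number of ports left unpaired at $z$. If $k_z>0$, they all belong to one board, which we call the \emph{owner} of $z$. Let $\sigma_z$ be the load of $z$ in $\tilde s$, and put
\[u_z^{+}=M+e-\sigma_z,\qquad u_z^{-}=\sigma_z-(M-e).\]
These are non-negative integers with sum $2e$. For a board $b$, let $\rho_b$ be the number of its paired ports, and let
\[a_b^{\pm}=\sum_{z\text{ owned by }b}\min\{k_z,u_z^{\pm}\}.\]

Give every board a sign $\varepsilon_b\in\{+,-\}$. Call a pair \emph{cut} if its two boards have opposite signs. Flip single signs as long as this increases the number of cut pairs plus $\sum_b a_b^{\varepsilon_b}$. That quantity is an integer between $0$ and the number of ports, so the process ends quickly. At the end, if $b$ takes part in $\gamma_b$ cut pairs, then
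\begin{equation}
\label{eq:local}
\gamma_b+a_b^{\varepsilon_b}\ \ge\ \rho_b-\gamma_b+a_b^{-\varepsilon_b}.
\end{equation}

Board $b$ now puts a unit signal of sign $\varepsilon_b$ on each of its ports in a cut pair, and on $\min\{k_z,u_z^{\varepsilon_b}\}$ unpaired ports at each hub $z$ that it owns. All other signals are $0$. The two signals of a cut pair cancel at their hub, so claim 1 holds.

The signals of $b$ add up to $\gamma_b+a_b^{\varepsilon_b}$ in absolute value. Suppose this is at most the index $f$ of $b$. We have $\min\{k_z,u_z^+\}+\min\{k_z,u_z^-\}\ge\min\{k_z,2e\}$. Together with (\ref{eq:local}), this gives
\begin{equation}
\label{eq:count}
\rho_b+\sum_z\min\{k_z,2e\}\le 2f,
\qquad\text{while}\qquad
\rho_b+\sum_z k_z=m(f),
\end{equation}
where $z$ ranges over the hubs owned by $b$.

We first exclude $f>e$. Each port contributes $P$ to the load of its hub, so $k_z\le(M+e)/P\le2m(e)$. As $e/m(e)\le 1$, it follows that $\min\{k_z,2e\}\ge k_z\,e/m(e)$. By (\ref{eq:count}) we get $m(f)\,e/m(e)\le2f$, that is,
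\[\frac{m(f)}{f}\le2\,\frac{m(e)}{e}.\]
The ratio $m(i)/i$ grows by a factor of at least $20$ whenever $i$ increases by one. Hence $f\le e$.

Next, $m(f)>2f$, so (\ref{eq:count}) implies that $k_z>2e$ for some owned hub $z$. This hub alone contributes $2e\ge2f$ to the first sum. Therefore $f=e$, $\rho_b=0$, and $b$ owns no other hub. In particular $k_z=m(e)$ and $a_b^\pm=u_z^\pm$. By (\ref{eq:local}), both $u_z^+$ and $u_z^-$ are at most $e$, so $\sigma_z=M=m(e)P$. The ports of $b$ account for this entire load, so $z$ has no other neighbor in $G'$. The cells of $b$ are regular. Thus $b$, its leaves, its ports and $z$ form a component of $G'$, and this component is a standard graph.
\end{proof}

Call a suspect board \emph{critical} if it satisfies the hypothesis of claim 2.

\subsection{Assembling the Equilibrium}

\begin{proof}[of Theorem \ref{thm:main}, part 2]
Apply Lemmas \ref{lem:margin} and \ref{lem:signals}, and output the list of instances of the critical boards. Suppose that an $e$-witness is supplied for each of them.

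\textit{Words.} We give every board a word that fits it. The report at a position is $1$ iff its cell has a port whose hub plays $H_2$ in $\tilde s$. The signals at marked positions of suspect boards are those of Lemma \ref{lem:signals}, and all other signals are $0$. A critical board has index $e$, so its width is at least the length of its witness. We write the witness in its $\eta$ entries. All other $\eta$ entries are blank.

The word of every tall board is good. If the board has no index, (G1) holds. If it has an index and is not suspect, then $j(w)=0$ and some marked position reports $0$, so (G2) holds. If it is suspect of index $f$ and not critical, then $|j(w)|>f$ and the marked positions report $1$, so (G2) holds again. If it is critical, (G3) holds. Take the valid labeling of $G'$ given by Lemma \ref{lem:complete}.

\textit{The profile.} Obtain $s$ from $\tilde s$ by the following changes.
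\begin{itemize}
\item A cell with label $\ell$ moves from $J$ to $C_\ell$.
\item A leaf adjacent to a cell with label $\ell$ moves from $P$ to $E_\ell$. A leaf adjacent to neither a cell nor a hub moves from $P$ to $E_{\ell_0}$.
\item A port of a suspect board moves from $P$ to $P$ plus its signal.
\end{itemize}
The active nodes are the same as before, and their efforts are legal. We check that every node plays its best response under $T_e$.

\textbf{Case 1: an inactive node $v$.} Every change is an increase, except that a port may lose $1$. By Lemma \ref{lem:margin} the load of $v$ still exceeds $Z$, so its best response is $0$.

\textbf{Case 2: a hub.} No cell is adjacent to a hub, and leaves adjacent to hubs did not change. So the load of a hub changes only through signals. Signals occur only at hubs that play $H_2$, and by Lemma \ref{lem:signals} these stay in the window. Since $T_e$ and $\tilde T$ agree on loads of at least $(D+1)A$, the hub still plays its best response.

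\textbf{Case 3: an active node $v$ that is not a hub.} By Lemma \ref{lem:decode}, its best response is given by (R0)--(R3), applied to the symbols of its neighbors in $G'$. Among these neighbors, the hubs are exactly those that play $H$ symbols, and the cells are exactly those that play $C$ symbols. Because $v$ is not a hub, its leaves are exactly the neighbors that play $E$ symbols, and its links are exactly those with the symbol $P$. No node plays $X$.

If $v$ has degree $0$ or $1$, it follows (R0) or (R1) by construction.

Suppose $v$ is a link. The unexcused cells are the cells of boards, and these have links only in the bottom row, where the states are letters. So the first case of (R2) applies iff $v$ is a port of a board. In that case the report is correct, and $v$ plays $P+j$ as required. Otherwise $v$ plays $P$, again as required.

Finally, suppose $v$ has degree between $3$ and $D$. If it is not a cell, it is adjacent to a hub or to no leaf, and (R3) prescribes $J$, which it plays. If it is a cell with label $\ell$, then all its leaves play $E_\ell$, and it passes the local test because the labeling is valid. So (R3) prescribes $C_\ell$.

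Hence $s$ is a PNE for $T_e$. Every step took polynomial time.
\end{proof}

\section{Undecidability and Hard Search Problems}
\label{sec:cons}

In this section $q$, $\pi$ and $H_1,H_2,H_3$ are those of Theorem \ref{thm:main}. The two parts of that theorem give
\begin{equation}
\label{eq:iff}
\text{every graph has a PNE for }T_e\iff\text{every string has an }e\text{-witness}.
\end{equation}

\subsection{The Boundary of the Dichotomy}

\begin{theorem}
\label{thm:undec}
From a Turing machine $\mathcal{M}$ one can compute a staircase pattern $T$ with the following properties.
\begin{enumerate}
\item If $\mathcal{M}$ does not halt on the empty input, then every graph has an NTPNE for $T$, and one can be found in polynomial time.
\item If $\mathcal{M}$ halts on the empty input, then some graph has no PNE for $T$, and NTPNE($T$) is NP-complete.
\end{enumerate}
In particular, the set of finite patterns with efforts in $\{0,\dots,q\}$ that have an NTPNE in every graph is $\Pi^0_1$-complete, and hence undecidable.
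\end{theorem}
\begin{proof}
Consider the relation ``$y$ is empty, and $\mathcal{M}$ does not halt on the empty input within $|x|$ steps''. From $\mathcal{M}$ we can compute a verifier for it with a polynomial time bound, and hence an $e$ whose witnesses are given by this relation. Let $T=T_e$.

If $\mathcal{M}$ does not halt, the empty string is a witness for every $x$, and part 2 of Theorem \ref{thm:main} finds a PNE. It is non-trivial, since $T$ is not flat. If $\mathcal{M}$ halts, long strings have no witness. By (\ref{eq:iff}) some graph has no PNE, and Theorem \ref{thm:dich} gives NP-completeness.

The set in question is in $\Pi^0_1$, because any single graph can be checked by exhaustive search.
\end{proof}

It follows that the size of a smallest graph without an equilibrium, when there is one, is not bounded by any computable function of the length of the pattern. It also follows that, if P $\neq$ NP, no algorithm decides for a given finite $T$ whether NTPNE($T$) is in P.

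\subsection{Finding an Equilibrium That Always Exists}

\begin{theorem}
\label{thm:tfnp}
For every problem $R$ in TFNP there is a staircase pattern $T$ such that every graph has an NTPNE for $T$, and finding one is equivalent to $R$. More precisely, $R$ reduces in polynomial time to finding an equilibrium in one graph, and an equilibrium of any graph can be found in polynomial time with one round of queries to $R$.
\end{theorem}
\begin{proof}
Choose $e$ such that the solutions of $R$ are the $e$-witnesses, and let $T=T_e$. Existence follows from (\ref{eq:iff}). The two reductions are the two parts of Theorem \ref{thm:main}.
\end{proof}

One may take $R$ to be integer factorization, or any complete problem for PPAD, PLS or PPA.

\subsection{Infinite Patterns}

As a by-product, the construction shows that finiteness cannot be dropped from Theorem \ref{thm:dich}. The argument follows the scheme that Feder and Vardi \cite{FV} used for extensions of constraint satisfaction.

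\begin{proposition}
\label{prop:inf}
Every language in NP is polynomial time Turing equivalent to NTPNE($T$) for some eventually constant pattern $T$ with efforts in $\{0,\dots,q\}$.
\end{proposition}
\begin{proof}
Choose $e$ such that the language consists of the strings that have an $e$-witness. Obtain $T$ from $T_e$ by replacing all zeros with $H_1$, and change $\tilde T$ in the same way. Lemma \ref{lem:standard} is unaffected, since it involves only loads up to $Z$. In Lemma \ref{lem:margin}, best responses alone now reach a PNE in which all nodes are active, so $G'=G$. The rest of Section \ref{sec:alg} applies without change.

By Lemma \ref{lem:signals}, each critical board now lies in a component of $G$ itself that is a standard graph. By Lemma \ref{lem:standard} and the construction of Section \ref{sec:alg}, $G$ has a PNE iff the instances of all critical boards have witnesses. This reduces NTPNE($T$) to the language. Conversely, a standard graph for $(e,x)$ has only one board, whose instance is $x$. By the same two results, it has a PNE iff $x$ has a witness.
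\end{proof}

Ladner \cite{Lad} proved that if P $\neq$ NP, then some language in NP is neither in P nor NP-hard under Turing reductions. Under that assumption, the same is therefore true of NTPNE($T$) for some eventually constant $T$.

\appendix
\section{Deferred Proofs}

\subsection{Proof of Proposition \ref{prop:flat}}
\label{app:flat}

\begin{proof}
Call a multiset $\mu$ of positive efforts a \emph{star} if $T$ is positive at the sum of its elements. Denote that value of $T$ by $c(\mu)$, and the multiplicity of $b$ in $\mu$ by $\mu(b)$. Since $T$ is finite, there are finitely many stars, and we can list them. We claim that some graph has an NTPNE iff the system
\[
\sum_{\mu:\,c(\mu)=a}n_\mu\,\mu(b)=\sum_{\mu:\,c(\mu)=b}n_\mu\,\mu(a)\qquad(1\le a,b\le q)
\]
has a non-zero solution in non-negative integers. The system is homogeneous, so this can be decided by linear programming.

Given an NTPNE, let $n_\mu$ be the number of active nodes whose active neighbors have the multiset of efforts $\mu$. For $a\ne b$, both sides count the edges between nodes of effort $a$ and nodes of effort $b$.

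Given a solution, create $n_\mu$ left nodes and $n_\mu$ right nodes for each star $\mu$. Give each of them effort $c(\mu)$, and for each $b$ give it $\mu(b)$ half-edges that ask for a neighbor of effort $b$. By the equations, the left half-edges from effort $a$ asking for $b$ can be matched with the right half-edges from effort $b$ asking for $a$. This yields a bipartite multigraph in which each node sees its star. Let $k$ be the largest edge multiplicity. Replace each node $v$ by copies $(v,i)$ for $i\in\mathbb{Z}_k$, and replace the $j$-th edge between a left node $u$ and a right node $v$ by the edges $\{(u,i),(v,i+j)\}$. The resulting graph is simple, and the efforts form an NTPNE.
\end{proof}

\subsection{Proof of Lemma \ref{lem:ca}}
\label{app:ca}

\begin{proof}
Whether a word of length $n$ is good can be decided in polynomial time and, simultaneously, in space $O(n)$. To find the index, count the marked positions and compute $\tau_f(x)$, stopping if the value exceeds $n$. If there is an index $f$, then $f\le n$ and $\tau_f(x)\le n$, so the simulation of $U_f$ needed for (G3) stays within these bounds. Condition (G2) needs only counting.

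By enlarging the tape alphabet, we obtain a one-tape machine that decides goodness in polynomial time without leaving its $n$ input cells, given that the two end cells are marked. We make its running time depend only on $n$ as follows. A new machine sweeps back and forth over the whole tape. In each round trip it simulates one step of the old machine, or nothing if that machine has halted. It also advances a clock, made of a constant number of unary counters on separate tracks, that counts up to a polynomial bound on the old running time. When the clock expires, the new machine rejects if the old one has rejected, and otherwise idles forever.

The cellular automaton uses its first step to mark the ends and place the head. After that it simulates the new machine, storing the control state in the cell under the head. Its rejecting states are those that contain the rejecting control state. The time $t(n)$ at which the verdict is given is polynomially bounded, and it can be computed by running the clock.
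\end{proof}

\end{document}
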